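# Lifetime of Oja's PCA Rule Beyond Its Stability Bound

Claude

*Autonomous unpublished manuscript*

Oja's subspace rule is known to stay bounded if its normalized gain and the squared norm of its initial weights are both at most 2. We determine how long it survives at the gain $2+\varepsilon$ as $\varepsilon\to0$. For one neuron and independent, identically distributed inputs in $\mathbb R^L$, whose directions have a density bounded away from zero and infinity, the lifetime has order $\log^2(1/\varepsilon)$ if $L=2$ and $\varepsilon^{-(L-2)/2}$ if $L\ge3$. The exponent does not depend on the density. For $M$ neurons, isotropic inputs, and the worst admissible initial weights, we also find the exact order. It is logarithmic if $2\le M\le L\le 2M$, and a power of $1/\varepsilon$ if $L\ge 2M+2$.

## 1 Introduction

Hebbian networks can extract principal components from a data stream without explicitly normalizing their weights. The standard example is the subspace rule (Oja 1989)

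$$W_{k+1}=W_k+\mu_k[I-W_kW_k^T]x_kx_k^TW_k. \tag{1.1}$$

Here $x_k\in\mathbb R^L$ is the input, $\mu_k$ is the gain, and the $L\times M$ matrix $W_k$ holds the weights of $M\le L$ neurons.

Boundedness of the single neuron rule at small gains was studied by Oja and Karhunen (1985), and more recently by Chou and Wang (2019). Karhunen (1994) showed, for every $M$, that 1.1 stays bounded if $\|W_1\|^2\le2$ and $0\le\mu_k\le2/\|x_k\|^2$, where the matrix norm is the spectral norm. He also ran the rule on random data with 2 replaced by $2+10^{-9}$. The weights lingered near the circle of radius $\sqrt2$ before they diverged. This raises a quantitative question: by how much can the constant 2 be raised if the rule only has to survive $T$ random inputs?

Work on large gains has often concerned deterministic iterations. Zufiria (2002) studied the averaged Hebbian neuron, and Liang and Montúfar (2025) found chaos at the critical step size in matrix factorization. If one input is repeated forever, 1.1 reduces to the cubic map of Chen *et al.* (2023), who proved that almost every orbit diverges above the threshold 2. Scaling laws for transients near such thresholds go back to Grebogi *et al.* (1983).

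For random recursions, rare large excursions are governed by the root of a moment equation (Kesten 1973). This mechanism has been used to explain heavy tails and spikes in stochastic gradient descent (Gürbüzbalaban *et al.* 2021; Gess and Heydecker 2026). The root normally depends on the data distribution. We know of no earlier determination of the lifetime of 1.1.

We show that for one neuron the root is fixed by the dimension alone, provided that the input directions have a density bounded away from zero and infinity. The reason is that at the critical gain each update triples an angle. For such inputs and $L\ge3$, the constant 2 can be raised by order $T^{-2/(L-2)}$ and no more. After an example, we treat several neurons with isotropic inputs, and give bounds for nonisotropic ones.

## 2 The Main Theorem

Throughout, $L\ge2$, the inputs are nonzero, independent, and identically distributed, and

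$$\mu_k=\gamma/\|x_k\|^2,\qquad \gamma=2+\varepsilon,\qquad \varepsilon>0,\qquad \ell=\log(1/\varepsilon).$$

The update depends only on the line spanned by $x_k$, so we take $x_k$ to be a unit vector with a symmetric distribution. Let $\sigma$ be the uniform probability measure on the sphere. The inputs are *regular* if they have a density $q$ with respect to $\sigma$ such that $1/K\le q\le K$ for some $K$. They are *isotropic* if $q=1$. Regularity is assumed in all the statements below.

Fix any level $R>2$, and put

$$\tau=\min\{k:\|W_k\|^2>R\},\qquad \mathcal B=\{W:\|W\|^2\le2\},\qquad \mathcal O=\{W:W^TW\succeq2I\}.$$

The set $\mathcal B$ consists of the initial weights allowed by Karhunen's bound. It meets $\mathcal O$ in the matrices $\sqrt2\,U$ with $U^TU=I$. The letters $c,C$ denote positive constants that depend only on $L,M,K,R$ and may change from line to line.

We say that 1.1 has *lifetime scale* $S=S(\varepsilon)$ if, for all small $\varepsilon$ and all $T\ge1$,

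$$\Pr(\tau\le T)\le CT/S\qquad\text{for every }W_1\in\mathcal B, \tag{2.1}$$

$$\Pr(\tau>T)\le2e^{-cT/S}\qquad\text{for every }W_1\in\mathcal O. \tag{2.2}$$

The *gain margin* $\varepsilon^*(T)$ is the supremum of those $\varepsilon$ for which $\Pr(\tau\le T)\le1/2$ for every $W_1\in\mathcal B$.

**Theorem 1.** *For one neuron and regular inputs, 1.1 has lifetime scale*

$$S=\ell^2\quad(L=2),\qquad\qquad S=\varepsilon^{-(L-2)/2}\quad(L\ge3).$$

*For small $\varepsilon$, every nonzero initial vector $w_1\in\mathcal B$ satisfies*

$$cS\le E\tau\le C\,[S+\log(2/\|w_1\|)]. \tag{2.3}$$

*As $T\to\infty$, the gain margin is $e^{-\Theta(\sqrt T)}$ if $L=2$ and $\Theta(T^{-2/(L-2)})$ if $L\ge3$.*

We need three lemmas, of which the first two hold for every $M$. A prime marks the value after one update with input $x$. Write

$$N=W^TW-2I,\quad n=\max\{\lambda_{\max}(N),0\},\quad y=W^Tx,\quad A=I-\gamma yy^T,\quad a=1-\gamma\|y\|^2.$$

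We shall often use the following bound, valid for symmetric $Q$ with $\|Q\|\ge1/2$:

$$\Pr(|x^TQx|\le t)\le C\sqrt t. \tag{2.4}$$

Indeed, the sector of the unit ball over this event lies in $\{z:|z^TQz|\le t\}$. That set meets each line parallel to a dominant eigenvector of $Q$ in length at most $C\sqrt t$.

**Lemma 1.** *The update satisfies*

$$N'=ANA+\gamma\varepsilon\,yy^T. \tag{2.5}$$

*In particular $\mathcal O$ is invariant. Moreover:*

*(a) If $\|W\|^2\le R$ and $\varepsilon\le1$, then $\varepsilon+n'\le C(\varepsilon+n)$.*

*(b) On $\mathcal O$, $\Pr[\varepsilon+n'\le t(\varepsilon+n)]\le Ct^{1/4}$.*

*(c) On $\mathcal O$, for every $\varepsilon>0$, $\Pr(n'\ge3n+3\varepsilon)\ge c$.*

**Proof.** Since $W'=WA+\gamma xy^T$ and $Ay=ay$,

$$W'^TW'=AW^TWA+(2\gamma a+\gamma^2)yy^T.$$

Together with $A^2=I-\gamma(1+a)yy^T$, this gives 2.5 and hence (a).

On $\mathcal O$ we have $n'\ge\min(1,a^2)n$. Applying 2.4 to $Q=I-\gamma WW^T$ gives (b).

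For (c), let $e$ be a leading unit eigenvector of $N$, and let $v=We/\|We\|$. With probability at least $c$ we have $(x^Tv)^2\ge3/4$. Then $\|y\|^2\ge3/2$, $a\le-2$, and $(e^Ty)^2\ge\frac34\|y\|^2$. Evaluate the quadratic form 2.5 at $y/\|y\|$, using $N\succeq nee^T$. □

By 2.5, the excess $N$ is multiplied by random factors and replenished at scale $\varepsilon$. The next lemma converts information about these factors into a lifetime. Its method, like that of Lemma 3, follows the moment Lyapunov function technique of Baxendale and Stroock (1988).

**Lemma 2.** *Let $\rho(W)$ satisfy $\varepsilon+n\le\rho\le C(\varepsilon+n)$, and put $\omega=\rho+\varepsilon/\rho$. Fix $\beta\in(0,1]$. Suppose that for every state with $\omega\le c$ there is a random variable $Z=Z(W,x)$ such that*

$$0\le Z\le C,\qquad \Pr(Z\ge1+c)\ge c,\qquad \Pr(Z\le t)\le Ct^{1/4}, \tag{2.6}$$

$$\rho'/\rho\le Z+C\omega^\beta, \tag{2.7}$$

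$$\rho'/\rho\ge Z-C\omega^\beta\qquad\text{if }W\in\mathcal O. \tag{2.8}$$

*Then the lifetime scale is*

*(i) $\varepsilon^{-p}$, if $EZ^p=1$ at all these states for a fixed $p>0$;*

*(ii) $\ell^2$, if $E\log Z=0$ at all these states;*

*(iii) $\ell$, if $E\log Z$ equals a fixed $\chi>0$ at all these states.*

*For the bound 2.1 in case (i), the conditions 2.6, 2.7, and $EZ^p\le1$ suffice.*

**Proof.** Put $b=\beta\min(1/8,p/2)$ in case (i) and $b=\beta/8$ otherwise. Let $\theta=b/2$. We first fix a large constant $H$ and then take $\varepsilon$ small.

Call a state *low* if $\rho<H\varepsilon$, *high* if $\rho>1/H$, and *middle* otherwise. States in $\mathcal B$ are low, and middle states have $\omega\le2/H$. The first time $\nu$ at a high state is at most $\tau$. By Lemma 1(a), a step from a state that is not high gives $\rho'\le C/H$.

The *drift* of a function $f$ is $Ef(\rho')-f(\rho)$. The constants in our drift estimates at middle states do not depend on $H$. Let $\bar Z$ denote the right side of 2.7.

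*Moment estimates.* In case (i), the expression $z^r-1-r(z-1)$, for $r>0$ and $r\ne1$, has the sign of $r-1$ and vanishes only at $z=1$. Taking $z=Z^p$ and $r=1\pm\theta/p$, we get from 2.6

$$EZ^{p-\theta}\le1-c,\qquad EZ^p=1,\qquad EZ^{p+\theta}\ge1+c. \tag{2.9}$$

These moments change by at most $C\omega^b$ if $Z$ is replaced by $\bar Z$ or, on $\mathcal O$, by $\rho'/\rho$.

In the other cases put $Y=\log(\rho/\varepsilon)\ge0$ and $\Delta=Y'-Y$. We have $EZ^{-1/8}\le C$, and on $\mathcal O$ also $Ee^{-\Delta/8}\le C$ by Lemma 1(b). The inequality $\log(z+\delta)\le\log z+8(\delta/z)^{1/8}$ gives $E\log\bar Z\le E\log Z+C\omega^b$. With 2.6–2.8, it also gives at middle states of $\mathcal O$

$$|E\Delta-E\log Z|\le C\omega^b,\qquad \Pr(|\Delta|\ge c)\ge c. \tag{2.10}$$

*Proof of 2.1.* In case (i) take

$$f(\rho)=\rho^p[1+(\varepsilon/\rho)^\theta-\rho^\theta].$$

On $(0,C/H]$ this function is increasing and at least $\rho^p/2$. By 2.7 and 2.9, its drift at a middle state is at most $\rho^p(C\omega^b-c\omega^\theta)\le0$. At a low state, both $f$ and its drift are at most $C\varepsilon^p$. Hence $Ef(\rho_{\min(T,\nu)})\le CT\varepsilon^p$. Since $f(\rho_\nu)\ge H^{-p}/2$, this gives 2.1.

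If only $EZ^p\le1$ is known, replace $Z$ by $Z/(EZ^p)^{1/p}$. As $c\le EZ^p\le1$, both 2.6 and 2.7 persist.

In case (ii), stop when $Y$ first exceeds $\ell/2$, which happens no later than $\nu$. At middle states before this time, $\omega\le2e^{-Y}$ and $0\le Y'\le Y+\log\bar Z$. The drift of $Y^2$ is therefore at most $CYe^{-bY}+C\le C$. It is also bounded above at low states. Thus $(\ell/2)^2\Pr(\tau\le T)\le CT$.

In case (iii), Lemma 1(a) gives $\tau\ge c\ell$ deterministically.

*Proof of 2.2.* We first find an increasing function $f$ on $[\varepsilon,\infty)$, and a number $\delta>0$, such that $0\le f\le C\delta S$ on $[\varepsilon,C/H]$ and the drift of $f$ is at least $\delta$ at middle states of $\mathcal O$.

In case (i), take $f=\rho^p[1-(\varepsilon/\rho)^\theta+\rho^\theta]$. By 2.9 its drift is at least $\rho^p(c\omega^\theta-C\omega^b)\ge c\varepsilon^p$.

In case (ii), take $f=Y^2+\ell\rho^\theta$. By 2.10, both $E\Delta^2$ and $E(e^{\theta\Delta}-1)$ are at least $c$. The drift is

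$$2YE\Delta+E\Delta^2+\ell\rho^\theta E(e^{\theta\Delta}-1)\ \ge\ c+c\ell\rho^\theta-CYe^{-bY}-C\ell\rho^b\ \ge\ c/2, \tag{2.11}$$

because $Y\ge\log H$ and $\rho\le1/H$.

In case (iii), take $f=Y$, whose drift is at least $\chi/2$.

In each case, $\max\{f,f(H\varepsilon)\}$ has drift at least $\delta$ at middle states and nonnegative drift at low states. The expected number of middle states visited before $\nu$ is thus at most $CS$.

Choose a large constant $m$. By Lemma 1(c), a block of $m$ steps multiplies $\varepsilon+n$ by at least $3^m$ with probability at least $c^m$. Each block begun before $\nu$ therefore contains, with at least this conditional probability, either the time $\nu$ or an earlier visit to a middle state. It follows that $E\nu\le CS$.

From a high state, one more such block passes the level $R$. Hence $\Pr(\tau\le CS)\ge c$ from every state of $\mathcal O$, and the Markov property gives 2.2. □

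Now let $M=1$. At $\varepsilon=0$, the update sends $\sqrt2\,v$, where $\|v\|=1$, to $\sqrt2\,F_x(v)$, with

$$F_x(v)=\alpha v+2(x^Tv)x,\qquad \alpha=\alpha(x,v)=1-4(x^Tv)^2.$$

The next lemma is the source of the universal exponent.

**Lemma 3.** *There is an even, Hölder continuous function $\Psi$ on the unit sphere, with $1\le\Psi\le C$, such that for every $v$ the variable*

$$Z=\alpha^2\,\Psi(F_x(v))/\Psi(v) \tag{2.12}$$

*satisfies $EZ^{(L-2)/2}=1$ if $L\ge3$, and $E\log Z=0$ if $L=2$.*

**Proof.** Fix $x$, and write $v=x\cos\vartheta+z\sin\vartheta$ with a unit vector $z\perp x$. Then

$$F_x(v)=-(x\cos3\vartheta+z\sin3\vartheta),\qquad \alpha=-\frac{\sin3\vartheta}{\sin\vartheta}.$$

Let $\vartheta$ range over the whole circle. In these coordinates $\sigma$ is proportional to $|\sin\vartheta|^{L-2}\,d\vartheta\,dz$. Multiplication by $|\alpha|^{L-2}$ turns the weight into $|\sin3\vartheta|^{L-2}$, and $\vartheta\mapsto3\vartheta+\pi$ preserves Lebesgue measure on the circle. Therefore, for **every** input $x$ and every bounded $h$,

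$$\int|\alpha|^{L-2}h(F_x(v))\,d\sigma(v)=\int h\,d\sigma. \tag{2.13}$$

So the positive operator $Ph(v)=E[|\alpha|^{L-2}h(F_x(v))]$ preserves integrals, whatever the input density is.

To find its kernel, fix $v$ instead. After a change of sign, $x=v\sin\varphi+z\cos\varphi$ with $0<\varphi<\pi/2$ and a unit vector $z\perp v$. Then

$$v'=F_x(v)=v\cos2\varphi+z\sin2\varphi,\qquad r=\|v-v'\|=2\sin\varphi,\qquad \alpha=1-r^2.$$

The area elements for $x$ and $v'$ are $\cos^{L-2}\varphi\,d\varphi\,dz$ and $2\sin^{L-2}(2\varphi)\,d\varphi\,dz$. Counting both signs of $x$, we see that $v'$ has density $q(x)r^{2-L}$. The kernel of $P$ thus lies between $k/K$ and $Kk$, where

$$k(v,v')=|r^{-1}-r|^{L-2}.$$

The kernel $k$ is symmetric, rotation invariant, integrable, and positive almost everywhere. In particular $k(v,\cdot)\ge c$ on a set of measure at least $3/4$. Any two such sets overlap in measure at least $1/2$, so the kernel of $P^2$ is bounded below by a positive constant. Subtracting that constant and using 2.13 gives

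$$\|P^2h\|_1\le(1-c)\|h\|_1\qquad\text{if }\textstyle\int h\,d\sigma=0.$$

Truncating $k$ at a large height gives $\|Ph\|_\infty\le\frac12\|h\|_\infty+C\|h\|_1$. It follows that $\|P^jh\|_\infty\le Ce^{-cj}\|h\|_\infty$ for functions of integral zero.

Both $F_x$ and $|\alpha|^{L-2}$ are Lipschitz in $v$, uniformly in $x$. Hence $P$ is bounded on the Hölder space $C^{1/2}$. For $h\in C^{1/2}$ of integral zero, we obtain

$$|P^jh(v)-P^jh(\tilde v)|\le C\|h\|_{C^{1/2}}\min\{e^{-cj},\,C^j\|v-\tilde v\|^{1/2}\}.$$

Splitting the sum where the two bounds meet shows that $\sum_{j\ge0}P^jh$ is Hölder continuous with some exponent $\beta>0$. The sum is even if $h$ is even.

If $L\ge3$, take $h=P1-1$ and $\psi=1+\sum_jP^jh=\lim_jP^j1$. Then $\psi\ge0$, $\int\psi\,d\sigma=1$, and $P\psi=\psi$. Consequently $\psi=P^2\psi\ge c$. Put $\Psi=\psi^{2/(L-2)}$.

If $L=2$, take $h(v)=E\log\alpha^2$. Its integral is zero, because $\log|\sin3\vartheta|$ and $\log|\sin\vartheta|$ have the same mean. It lies in $C^{1/2}$, being the convolution of the bounded density $q$ with a function whose $L^1$ modulus of continuity is $O(t\log(1/t))$. The sum $\psi=\sum_jP^jh$ satisfies $h+P\psi-\psi=0$. Put $\Psi=e^\psi$.

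In both cases, multiply $\Psi$ by a constant to make $\Psi\ge1$. □

**Proof of Theorem 1.** Write $v=w/\|w\|$, and set

$$\rho=(\varepsilon+n)\Psi(v),\qquad \tilde\rho=(\varepsilon+|N|)\Psi(v),\qquad \tilde\omega=\tilde\rho+\varepsilon/\tilde\rho,$$

with $\rho(0)=\varepsilon$. For small $|N|$, we have $v'=F_x(v)+O(|N|+\varepsilon)$ and $a=\alpha+O(|N|+\varepsilon)$. By 2.5 and the Hölder continuity of $\Psi$, the variable 2.12 satisfies

$$|\tilde\rho'/\tilde\rho-Z|\le C\tilde\omega^\beta\qquad\text{for small }\tilde\omega. \tag{2.14}$$

If $\omega$ is small, then $N>0$, so $\rho=\tilde\rho$ both before and after the step. This proves 2.7 and 2.8.

At $x=v$ we have $F_x(v)=-v$ and $Z=9$. By uniform continuity, $Z\ge2$ on a cap of fixed size. Together with 2.4, this proves 2.6. Lemmas 2 and 3 now give the lifetime scale.

*The gain margin.* By 2.1, a small $\varepsilon$ is admissible when $S(\varepsilon)\ge CT$. By 2.2 applied on $\mathcal B\cap\mathcal O$, it is inadmissible when $S(\varepsilon)\le cT$. Lemma 1(c) excludes all $\varepsilon$ above any fixed positive number once $T$ is large. The stated margins follow.

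*The mean lifetime.* The lower bound in 2.3 follows from 2.1. For the upper bound, it suffices by 2.2 to estimate the time $\zeta$ of entry into $\mathcal O$. Let $V$ count the visits to $D=\{3/4\le\|w\|^2<2\}$.

If $\|w\|^2<3/4$, then 1.1 gives

$$\|w'\|^2\ge\|w\|^2+2\gamma y^2(1-\|w\|^2)\ge\|w\|^2+y^2.$$

In this region the squared norm never decreases, and it grows by a factor $3/2$ with probability at least $c$. The region is therefore left in mean time at most $C\log(2/\|w\|)$. From $D$, the inequality $\|w'\|\ge|y|\,|1+\gamma-\gamma y^2|$ and 2.4 give $E\log_+(1/\|w'\|)\le C$. Hence

$$E\zeta\le C\log(2/\|w_1\|)+C\,EV.$$

On $D$ we have $\gamma\|w\|^2\in[3/2,6]$, so $\Pr(|a|\le t)\ge ct$ for $t\le1/4$. Also $N'=-a^2|N|+\varepsilon(1-a)$ by 2.5. Thus

$$\Pr(w'\in\mathcal O)\ge c\min\{1,\sqrt{\varepsilon/|N|}\}. \tag{2.15}$$

This gives $EV\le C\varepsilon^{-1/2}$, which finishes the case $L\ge3$.

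For $L=2$, classify the states before $\zeta$ as low, middle, or high according to $\tilde\rho$. By 2.15, the expected number of low visits is at most $C$. Equation 2.5 gives $\tilde\rho'\ge c\min(1,a^2)\tilde\rho$. With 2.4 and 2.14, this shows as before that 2.10 holds for $\log(\tilde\rho'/\tilde\rho)$ at middle states.

We may therefore repeat 2.11 with $\tilde\rho$ and $\varepsilon/\tilde\rho$ exchanged. The function

$$f(\tilde\rho)=\log^2\tilde\rho+\ell(\varepsilon/\tilde\rho)^\theta$$

has drift at least $c$ at middle states. Up to time $\zeta$, the function $\max\{f,f(1/H)\}$ lies in $[0,C\ell^2]$. At high states it takes its minimum value, since $\tilde\rho\le C$ and $H$ is large. Its drift is thus nonnegative at high states, at least $c$ at middle states, and at least $-C\ell^2$ at low states.

The expected number of middle visits is consequently at most $C\ell^2$. Finally, at each visit to $D$ there is probability at least $c$ that $|a|$ is small enough to make $\tilde\rho'\le1/H$. Hence $EV\le C\ell^2$, and 2.3 follows. □

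## 3 An Example

Zero mean Gaussian inputs with nonsingular covariance $\Sigma$ are regular, since

$$q(x)=(\det\Sigma)^{-1/2}(x^T\Sigma^{-1}x)^{-L/2}.$$

Inputs uniform on a parallelogram surrounding the origin are also regular. For the value $\varepsilon=10^{-9}$ used by Karhunen, the single neuron scales are as follows. They give the lifetime up to the constants in 2.3.

| $L$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $S$ | $4.3\times10^2$ | $3.2\times10^4$ | $10^9$ | $10^{36}$ |

The eigenvalues of $\Sigma$ affect only the constants. For instance, take $L\ge3$ and $\Sigma=\mathrm{diag}(1,1,\eta,\dots,\eta)$, and start from a unit vector in the first coordinate plane. If $\eta=0$, the weights stay in that plane, and the lifetime has order $\ell^2$. For every fixed $\eta>0$, it has order $\varepsilon^{-(L-2)/2}$. Thus arbitrarily weak noise lengthens the lifetime from polylogarithmic to polynomial as $\varepsilon\to0$. This also shows that Theorem 1 needs some nondegeneracy assumption on the inputs.

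## 4 Lifetime of the Subspace Rule

Let $u$ consist of the first $M$ coordinates of a uniform unit vector in $\mathbb R^L$. Define

$$\Gamma=1-8u_1^2(1-2\|u\|^2),\qquad \chi=E\log\Gamma.$$

Since $\Gamma$ is the squared length of the first column of $I-4uu^T$, the bound 2.4 shows that $\chi$ is finite. If $\chi<0$, strict convexity and $\Pr(\Gamma>1)>0$ show that $E\Gamma^p=1$ has a unique positive root $p$.

**Theorem 2.** *For $M$ neurons and isotropic inputs, the lifetime scale and the gain margin are as follows.*

| | $\chi<0$ | $\chi=0$ | $\chi>0$ |
|---|---|---|---|
| $S$ | $\varepsilon^{-p}$ | $\ell^2$ | $\ell$ |
| $\varepsilon^*(T)$ | $\Theta(T^{-1/p})$ | $e^{-\Theta(\sqrt T)}$ | $e^{-\Theta(T)}$ |

*If $L\ge2M+2$, then $\chi<0$ and $p\ge1$, with $p=1$ exactly when $L=2M+2$. If $M\ge2$ and $L\le2M$, then $\chi>0$.*

*If $\chi<0$, then for every $W_1\in\mathcal B$ of full rank, $\Pr(\tau\le C\varepsilon^{-p})$ stays bounded away from zero as $\varepsilon\to0$.*

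**Proof.** *The scale.* For a positive semidefinite $M\times M$ matrix $X$, define

$$[X]=\kappa\Big(\int(e^TXe)^p\,de\Big)^{1/p}\quad(\chi<0),\qquad [X]=\kappa\exp\int\log(e^TXe)\,de\quad(\chi\ge0).$$

Here $e$ is uniform on the unit sphere of $\mathbb R^M$, and $\kappa$ is chosen so that rank one projectors have value 1. The function $[X]$ is monotone and homogeneous, depends only on the eigenvalues, and satisfies $\|X\|\le[X]\le C\|X\|$. For bounded $X$ and $\delta\le1$,

$$[X+\delta I]\le[X]+C\delta^\beta \tag{4.1}$$

with some $\beta>0$. For the power mean this follows from Hölder continuity of powers. For the geometric mean it is immediate if $\|X\|\le\delta$. Otherwise use $\log(1+t)\le4t^{1/4}$ and $e^TXe\ge\|X\|(e^Te_*)^2$, where $e_*$ is a leading unit eigenvector of $X$. The function $|e^Te_*|^{-1/2}$ is integrable, so 4.1 holds with $\beta=1/4$.

Let $X=N_+$ be the positive part of $N$. Write $W=U(W^TW)^{1/2}$ with $U^TU=I$, and put

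$$u=U^Tx,\qquad B=I-4uu^T,\qquad \rho=\varepsilon+[X],\qquad Z=[BXB]/[X].$$

We verify 2.6–2.8 using only regularity.

We have $c\min\{1,(1-4\|u\|^2)^2\}\le Z\le C$, so 2.4 gives the bound on small values. At $x=Ue_*$ we have $BXB=X+8\|X\|e_*e_*^T$, and hence $Z>1$. Continuity and compactness, after scaling to $\|X\|=1$, give the rest of 2.6.

On $\mathcal O$, $A=B+O(n+\varepsilon)$, so $N'=BXB+O(n^2+\varepsilon)$. Dividing by $\rho$ and using 4.1 gives 2.8.

Off $\mathcal O$, the matrix $A$ need not be close to $B$. However, $N'\preceq AXA+C\varepsilon I$, and $AXA$ has the same eigenvalues as

$$X^{1/2}A^2X^{1/2}=X+\gamma(\gamma\|y\|^2-2)zz^T,$$

where

$$z=X^{1/2}y=X^{1/2}(2I+X)^{1/2}u=\sqrt2\,X^{1/2}u+O(n^{3/2}).$$

Since $\|y\|^2\le2\|u\|^2+n$, it follows that

$$X^{1/2}A^2X^{1/2}\preceq X^{1/2}B^2X^{1/2}+C(n^2+\varepsilon)I.$$

Monotonicity of eigenvalues gives $[N'_+]\le[BXB+C(n^2+\varepsilon)I]$. Now 4.1 yields 2.7.

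For isotropic inputs we use rotation invariance, as in Cohen and Newman (1984). If $e$ is uniform and independent of $x$, the law of $Be$ is rotation invariant. Its direction is therefore uniform and independent of its length, and $\|Be\|^2$ has the law of $\Gamma$. Thus $EZ^p=E\Gamma^p=1$ if $\chi<0$, and $E\log Z=\chi$ otherwise. Lemma 2 gives the scales, and the margins follow as in Theorem 1.

*The sign of $\chi$.* The moments $Eu_1^2=1/L$ and $E(u_1^2\|u\|^2)=(M+2)/[L(L+2)]$ give

$$E\Gamma=1-\frac{8(L-2M-2)}{L(L+2)}.$$

The assertions for $L\ge2M+2$ follow from Jensen's inequality and the strict convexity of $p\mapsto E\Gamma^p$.

Now let $M\ge2$ and $L\le2M$. If $L=M$, then $\Gamma>1$ almost surely. Otherwise $t=\|u\|^2$ and $s=u_1^2/t$ are independent, with laws $\mathrm{Beta}(\frac M2,\frac{L-M}2)$ and $\mathrm{Beta}(\frac12,\frac{M-1}2)$, and

$$\Gamma=1-s+s(4t-1)^2.$$

We use a simple comparison. If a function with positive integral is nonpositive to the left of some point and nonnegative to the right, then its integral against any positive increasing weight is also positive. Here $\log\Gamma$ has the sign of $2t-1$, and lowering $L$ multiplies the density of $t$ by an increasing function. It therefore suffices to treat $L=2M$.

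In that case $d=|2t-1|$ has density proportional to $(1-d^2)^{M/2-1}$ on $(0,1)$. Pairing $t$ with $1-t$ gives $2\chi=E\log J$, where

$$J=[1+4sd(1+d)][1-4sd(1-d)]=1+8sd^2[1-2s(1-d^2)].$$

Write $s=\cos^2\varphi$, so that $\varphi\in(0,\pi/2)$ has density proportional to $\sin^{M-2}\varphi$. Let $G_M(d)$ be the mean of $\log J$ over $\varphi$. For $h\ge0$,

$$\log(\sin^2\varphi+h^2\cos^2\varphi)=2\log\frac{1+h}2+\log\Big|1+\frac{h-1}{h+1}e^{2i\varphi}\Big|^2.$$

Apply this with $h=|1\pm2d|$ and read off the first two Fourier coefficients. With $m=\max(d,1-d)$, we obtain

$$G_2(d)=2\log[(1+d)m],\qquad G_4(d)=G_2(d)+\frac1{1+d}+\frac1m-2.$$

For $M=2$, integration gives $\chi=3\log2-2>0$.

For $0<d\le1/2$ we have $G_4(d)=2\log(1-d^2)+2d^2/(1-d^2)>0$, and $G_4$ increases on $[1/2,1]$. Thus $G_4>0$. For fixed $d$, the function $\log J$ changes sign at most once as $\varphi$ increases, from negative to positive. The comparison above gives $G_M>0$ for all $M\ge4$.

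For $M=3$ we treat the two factors of $J$ separately. Here

$$Es=\tfrac13,\quad Es^2=\tfrac15,\quad E\log(1-s)=2\log2-2,$$

and the first four moments of $d$ are $\frac4{3\pi},\frac14,\frac8{15\pi},\frac18$. So $\xi=4sd(1+d)$ has $E\xi>0.89$ and $E\xi^2/E\xi<2.55$. The function $\log(1+\xi)/\xi$ is convex and decreasing. Jensen's inequality for the law weighted by $\xi$ gives

$$E\log(1+\xi)\ge0.89\,\frac{\log3.55}{2.55}>0.44.$$

By concavity,

$$E\log[1-4sd(1-d)]\ge E[4d(1-d)]\,E\log(1-s)>-0.43.$$

Hence $\chi>0$ in this case too.

*Initial weights of full rank.* Let $\chi<0$, so that $L>M$. We show in three stages that $\mathcal O$ is reached within $C\ell$ steps with probability bounded away from zero. The last assertion then follows from 2.2.

First take $\varepsilon=0$, and let $e$ be a unit eigenvector of $W^TW$ with eigenvalue $\lambda\in(0,2]$. Since $L>M$, we can choose $x$ to make $y$ any multiple of $e$ with $\|y\|^2\le\lambda$. By 2.5, this changes only that eigenvalue. If $\lambda<1/2$, the choice $\|y\|^2=\lambda$ gives $\lambda'=\lambda(3-2\lambda)^2\ge4\lambda$. If $\lambda\ge1/2$, the choice $\|y\|^2=1/2$ gives $\lambda'=2$. Finitely many inputs thus lead to $N=0$. By continuity, for each fixed $\delta>0$ we reach $\|N\|<\delta$ in that many steps, with probability bounded away from zero as $\varepsilon\to0$.

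Second, suppose $H\varepsilon\le\|N\|\le1/H$, with $H$ large, and let $N_-$ be the negative part of $N$. Then

$$\pm N'\preceq BN_\pm B+C(\|N\|^2+\varepsilon)I.$$

As in 2.9, $E[BXB]^{p/2}\le(1-c)[X]^{p/2}$ for all $X\succeq0$. By 4.1, the quantity $\Phi=[N_+]^{p/2}+[N_-]^{p/2}$ satisfies $E\Phi'\le(1-c/2)\Phi$ in this range. For small $\delta$, Markov's inequality bounds by $1/4$ both the probability of leaving the range upward and that of staying in it for $C\ell$ steps. So $\|N\|<H\varepsilon$ is reached within $C\ell$ steps with probability at least $1/2$.

Third, while $N/\varepsilon$ is bounded, 2.5 reads

$$N'/\varepsilon=B(N/\varepsilon)B+4uu^T+O(\varepsilon).$$

If $u$ is half the $i$th coordinate vector, the main term replaces the $i$th row and column by those of $I$. Doing this for $i=1,\dots,M$ produces $I$. The law of $u$ has the whole unit ball as its support. By continuity, $M$ steps therefore give $N\succ0$ with probability at least $c$. □

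Some bounds remain valid without isotropy.

**Corollary 1.** *For any $M$ and any regular inputs, the gain margin is at most $e^{-c\sqrt T}$ if $L=2$ and at most $CT^{-2/(L-2)}$ if $L\ge3$, for large $T$. It is at least $c/T$ if*

$$E\big[(x^Tv)^2\|\Pi x\|^2\big]\le\tfrac12E(x^Tv)^2 \tag{4.2}$$

*for every orthogonal projector $\Pi$ of rank $M$ and every $v$ in its range. Condition 4.2 holds whenever $L+2\ge2K^2(M+2)$.*

**Proof.** If $W_1=w_1e^T$ with $\|e\|=1$, then $W_k=w_ke^T$, where $w_k$ follows the single neuron rule. Theorem 1 gives the upper bounds.

For the lower bound, use the construction in Theorem 2 with the power mean of exponent 1, so that $[X]=\operatorname{tr}X$. Conditions 2.6 and 2.7 were verified without isotropy. Diagonalizing $X$ and applying 4.2 to $\Pi=UU^T$ gives

$$EZ=1-8E\big[u^TXu\,(1-2\|u\|^2)\big]/\operatorname{tr}X\le1.$$

The last assertion of Lemma 2 now applies.

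Finally, for a unit vector $v$, the left side of 4.2 is at most $K(M+2)/[L(L+2)]$, and the right side is at least $1/(2KL)$. □

## 5 Concluding Remarks

For regular random inputs, Karhunen's constant 2 cannot be raised by any fixed amount. Over $T$ steps, we have found the order of the possible increase, or of its logarithm when the increase is smaller than every power of $1/T$, in two settings: one neuron with any regular inputs, and several neurons with isotropic inputs. For one neuron, the identity 2.13 makes the exponent independent of the data. For $M\ge2$ isotropic neurons, the increase is exponentially small in $T$ when $L\le2M$, but already has order $1/T$ at $L=2M+2$. At $L=2M+1$, the sign of the integral $\chi$ decides.

These results concern boundedness, and say nothing about estimation accuracy at such gains. For several neurons and nonisotropic inputs, the exact order remains open. When $\chi>0$, the logarithmic upper bound on the lifetime is proved only for initial weights in $\mathcal O$. A start inside $\mathcal B$ may survive longer, and this case includes Karhunen's experiment with two neurons in the plane.

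## References

Baxendale, P. H., and Stroock, D. W. 1988. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* **80**, 169–215.

Chen, X., Balasubramanian, K., Ghosal, P., and Agrawalla, B. 2023. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687.

Chou, C.-N., and Wang, M. B. 2019. ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. arXiv:1911.02363.

Cohen, J. E., and Newman, C. M. 1984. The stability of large random matrices and their products. *Ann. Probab.* **12**, 283–310.

Gess, B., and Heydecker, D. 2026. Large spikes in stochastic gradient descent: A large-deviations view. arXiv:2603.10079.

Grebogi, C., Ott, E., and Yorke, J. A. 1983. Crises, sudden changes in chaotic attractors, and transient chaos. *Physica D* **7**, 181–200.

Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. 2021. The heavy-tail phenomenon in SGD. In *Proc. 38th Int. Conf. on Machine Learning*.

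Karhunen, J. 1994. Stability of Oja's PCA subspace rule. *Neural Comp.* **6**, 739–747.

Kesten, H. 1973. Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131**, 207–248.

Liang, S., and Montúfar, G. 2025. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351.

Oja, E. 1989. Neural networks, principal components, and subspaces. *Int. J. Neural Syst.* **1**, 61–68.

Oja, E., and Karhunen, J. 1985. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *J. Math. Anal. Appl.* **106**, 69–84.

Zufiria, P. J. 2002. On the discrete-time dynamics of the basic Hebbian neural network node. *IEEE Trans. Neural Networks* **13**, 1342–1352.
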